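\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bn}{\mathbf{n}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Counting Proof of the Variance Trade-offs in\\ Distributed Tuplewise Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two samples are spread over a cluster, a worker can only evaluate a
pairwise kernel on the points it holds. Vogel, Bellet, Cl\'emen\c{c}on,
Jelassi and Papa proposed to repartition the data from time to time, and
computed the exact variance of the resulting estimators, with and without
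subsampling of local pairs. In this paper, we give a short and self-contained
proof of their theorem. We tag one evaluated pair and count how often its
points are used. The only quantity that depends on the repartitioning scheme
is the mean number of steps that the two points spend on the same worker, and
each term of the theorem can be read off from the counts. The proof needs
neither a Hoeffding decomposition of the estimators, nor the law of total
variance, nor any earlier variance formula. It also covers dependent and
deterministic repartitioning schemes.
\end{abstract}

\section{Introduction}

Many performance measures in machine learning, such as the area under the ROC
curve, are averages over pairs of observations. These $U$-statistics
\cite{Hoeffding48,Lee90} are awkward to compute on a cluster, because most
pairs are split between two machines. Vogel et al.\ \cite{Vogel19} address this
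by alternating local computations with random repartitioning. Their main
result, Theorem~2 of \cite{Vogel19}, shows that $T$ steps divide the excess
variance due to distribution by exactly $T$. It also gives the exact further
cost of evaluating only $B$ random pairs per worker and step.

The proof in \cite{Vogel19} applies Hoeffding's decomposition to the estimator
and computes covariances between products of assignment indicators. It uses the
law of total variance at two levels, and imports the variance of an incomplete
$U$-statistic from \cite{CCB16}. The closest later work that we know is that of
Burroni et al.\ \cite[proof of Proposition~4.1]{Burroni23} and Xu et al.\
\cite[Section~3.4]{Xu22}. They express the variance of a one-sample average
over repeatedly permuted blocks through the variances of one block and of the
complete statistic. The brief covariance argument of \cite{Burroni23} adapts to
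the present setting, but it leaves those two variances to be computed
separately (see Remark~\ref{rem:compare}).

Our contribution is a proof of the whole theorem, under the same assumptions,
by a single count. It starts from the classical fact that the covariance of two
kernel evaluations depends only on which arguments they share
\cite{Hoeffding48,Blom76}. We observe that this fact is enough: if one follows
a single evaluated pair through the algorithm, the expected numbers of
evaluations sharing its arguments can be written down directly.

Section~\ref{sec:background} fixes notation and recalls earlier variance
formulas. Section~\ref{sec:estimation} describes the estimators and our
approach, and states the results. Section~\ref{sec:extensions} treats other
repartitioning schemes, and Section~\ref{sec:future} concludes. All proofs are
in the supplementary material, where Sections~\ref{app:lemma}
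and~\ref{app:theorems} form the entire proof of the main theorem.

\section{Background}\label{sec:background}

This section introduces two-sample $U$-statistics and their variance
components, and then their incomplete versions.

\subsection{$U$-Statistics: Definition and Variance Components}

Let $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$ be two independent i.i.d.\ samples, and
let $h$ be a real measurable kernel with $\E[h(X_1,Z_1)^2]<\infty$. The
parameter to estimate is $U(h)=\E[h(X_1,Z_1)]$, and the complete $U$-statistic
is
\[
U_{\bn}(h)=\frac1{nm}\sum_{k=1}^n\sum_{l=1}^m h(X_k,Z_l),\qquad \bn=(n,m).
\]

\begin{definition}{\sc (Variance components)}
Put $h_1(x)=\E[h(x,Z_1)]$ and $h_2(z)=\E[h(X_1,z)]$. We write
\begin{align*}
\sigma_1^2&=\Var(h_1(X_1)), & \sigma^2&=\Var(h(X_1,Z_1)),\\
\sigma_2^2&=\Var(h_2(Z_1)), &
\sigma_0^2&=\Var\big(h(X_1,Z_1)-h_1(X_1)-h_2(Z_1)\big).
\end{align*}
\end{definition}

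\subsection{Incomplete $U$-Statistics}

An incomplete $U$-statistic \cite{Blom76} averages the kernel over a chosen
list of pairs. Two variance formulas are classical \cite{Lee90}. The first is
\begin{equation}\label{eq:classical}
\Var(U_{\bn}(h))=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}+\frac{\sigma_0^2}{nm}.
\end{equation}
The second, due to Blom, says that an average over $B$ pairs drawn uniformly
with replacement has variance $(1-1/B)\Var(U_{\bn}(h))+\sigma^2/B$. We assume
neither formula: both come out of our proof as the case of one worker and one
step.

\section{Distributed Tuplewise Estimation by Counting}\label{sec:estimation}

We work in the setting of \cite{Vogel19}, with $N$ workers, where $N$ divides
$n$ and $m$.

\subsection{Estimation Strategies}

At each step $t=1,\dots,T$, the data are partitioned so that every worker holds
$n/N$ of the $X_k$ and $m/N$ of the $Z_l$. Under \emph{proportional sampling
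without replacement} (prop-SWOR), the assignments are uniform, and independent
across the two samples and across steps. Let $\mathcal{P}_i^t$ be the set of
the $nm/N^2$ index pairs $(k,l)$ such that worker $i$ holds both $X_k$ and
$Z_l$ at step $t$. Using all local pairs gives
\[
\widehat U_{\bn,N,T}(h)=\frac{N}{Tnm}\sum_{t=1}^T\sum_{i=1}^N
\sum_{(k,l)\in\mathcal{P}_i^t}h(X_k,Z_l).
\]
If instead each worker draws a list $\mathcal{P}_{i,B}^t$ of $B$ uniform
elements of $\mathcal{P}_i^t$, all draws being independent given the
partitions, one obtains
\[
\widetilde U_{\bn,N,B,T}(h)=\frac{1}{NTB}\sum_{t=1}^T\sum_{i=1}^N
\sum_{(k,l)\in\mathcal{P}_{i,B}^t}h(X_k,Z_l).
\]
Partitions and draws concern indices only and are independent of the data. For
$T=1$, the two estimators are denoted by $U_{\bn,N}(h)$ and
$\widetilde U_{\bn,N,B}(h)$.

\subsection{Proposed Approach}

We regard each estimator as one average,
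\begin{equation}\label{eq:list}
S=\frac1M\sum_{p=1}^M h(X_{k_p},Z_{l_p}),
\end{equation}
over a random list of index pairs. The list has a fixed length $M$, may contain
repetitions, and is independent of the data.

\begin{definition}{\sc (Reuse counts)}
Tag one of the $M$ entries uniformly at random, and let $(k,l)$ be its pair.
Then $c_1$, $c_2$ and $c_0$ are the expected numbers of entries, the tagged one
included, that use $X_k$, that use $Z_l$, and that use both, respectively.
\end{definition}

These counts are easy to find because every point is held by exactly one worker
at each step, and all workers carry the same load. Hence $c_1$ and $c_2$ do not
depend on how the points move, and $c_0$ depends only on how often $X_k$ and
$Z_l$ meet.

\subsection{Analysis}

Our only tool converts the three counts into a variance.

\begin{lemma}\label{lem:count}
We have $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_0^2$. Any statistic of the form
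\eqref{eq:list} has mean $U(h)$ and variance
\[
\Var(S)=\frac{c_1\sigma_1^2+c_2\sigma_2^2+c_0\sigma_0^2}{M}.
\]
\end{lemma}

The lemma is not new, although we prove it in full. It is a two-sample form of
the overlap count of Hoeffding and Blom
(\cite{Hoeffding48,Blom76}, \cite[Section~4.3]{Lee90}). Owen \cite{Owen07}
similarly writes the variance of a mean under crossed random effects through
the average numbers of observations sharing a row or a column.

We can now state Theorems~1 and~2 of \cite{Vogel19}. The first concerns a
single partition.

\begin{theorem}[Vogel et al.]\label{thm:single}
Under prop-SWOR, for every $B\ge1$,
\begin{align*}
\Var(U_{\bn,N}(h))&=\Var(U_{\bn}(h))+(N-1)\frac{\sigma_0^2}{nm},\\
\Var(\widetilde U_{\bn,N,B}(h))&=\Big(1-\frac1B\Big)\Var(U_{\bn,N}(h))
+\frac{\sigma^2}{NB}.
\end{align*}
\end{theorem}

It is the case $T=1$ of the main theorem.

\begin{theorem}[Vogel et al.]\label{thm:main}
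Under prop-SWOR, for all $B,T\ge1$,
\begin{align*}
\Var(\widehat U_{\bn,N,T}(h))&=\Var(U_{\bn}(h))+(N-1)\frac{\sigma_0^2}{nmT},\\
\Var(\widetilde U_{\bn,N,B,T}(h))&=\Var(\widehat U_{\bn,N,T}(h))
-\frac1{TB}\Var(U_{\bn,N}(h))+\frac{\sigma^2}{NTB}.
\end{align*}
\end{theorem}

The count explains the form of both identities. The first reflects the fact
that two points that have met will meet at any other given step with
probability $1/N$. In the second, counting every draw at its average rate gives
the first term. The tagged draw, however, uses the tagged pair with certainty.
Removing its average contribution gives the second term, and restoring its true
contribution gives the third.

Vogel et al.\ also show that, for equal numbers of evaluated pairs, using all
local pairs is at least as accurate as subsampling them. This comparison holds
for each of the three counts separately (Section~\ref{app:budget}).

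\begin{remark}[Comparison with earlier arguments]\label{rem:compare}
The shortest proof of Theorem~\ref{thm:main} that we can assemble from earlier
work has four stages:
\begin{enumerate}
\item Identify the covariance of two different steps as $\Var(U_{\bn}(h))$.
This can be done as in \cite{Burroni23}, or by conditioning on the data as
\cite{Vogel19} does for sampling with replacement.
\item Use the independence of the local statistics within a step.
\item Apply Blom's formula on each worker.
\item Apply \eqref{eq:classical} at the sizes $(n,m)$ and $(n/N,m/N)$, and
regroup the terms.
\end{enumerate}
The elementary proof of \eqref{eq:classical}, needed in the last stage, already
consists of the argument of Lemma~\ref{lem:count} followed by a count. We
perform that count on the list that the algorithm actually evaluates, and the
other three stages are no longer needed.
\end{remark}

\section{Extensions to Other Repartitioning Schemes}\label{sec:extensions}

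Deterministic shuffles are mentioned in \cite{Vogel19} as a practical option,
but are not analyzed there. The first stage of Remark~\ref{rem:compare} can
fail for them, whereas our count is unchanged. Call a scheme \emph{balanced} if
it is independent of the data and, at each step, partitions the samples so that
every worker gets $n/N$ and $m/N$ points. Choose a step, a worker and one of
its local pairs uniformly at random. Let $\tau$ be the expected number of steps
at which the two points of this pair are on the same worker.

\begin{proposition}\label{prop:balanced}
For any balanced scheme,
\[
\Var(\widehat U_{\bn,N,T}(h))=\Var(U_{\bn}(h))+(N\tau-T)\frac{\sigma_0^2}{nmT},
\]
and the second identity of Theorem~\ref{thm:main} remains valid.
\end{proposition}

Consider for example the familiar ring schedule, in which one sample stays in
place and the blocks of the other move to the next worker at each step. If
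$T\le N$, no pair meets twice, so $\tau=1$ and the factor $N-1$ of
Theorem~\ref{thm:main} becomes $N-T$. Since $\tau\ge1$ always holds, no
balanced scheme does better. This agrees with the classical preference for
balanced designs with small overlaps \cite{Blom76,Lee90}.

\section{Future Work}\label{sec:future}

For kernels of higher degree, a tagged tuple has one reuse count for each
nonempty subset of its points. It would be useful to find schedules that keep
all these counts small with little communication. The convergence analysis of
stochastic gradient descent with repartitioning, raised in \cite{Vogel19},
needs other tools, since the kernel then depends on the data through the
current iterate.

\appendix

\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of Lemma~\ref{lem:count}}\label{app:lemma}

The variables $h_1(X_1)$ and $h_2(Z_1)$ are independent. As they are conditional
expectations of $h(X_1,Z_1)$, their covariances with it are $\sigma_1^2$ and
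$\sigma_2^2$. Expanding the definition of $\sigma_0^2$ thus gives
$\sigma_0^2=\sigma^2-\sigma_1^2-\sigma_2^2$.

Two evaluations of $h$ with no common argument are independent. If they share
only $X_k$, integrating out their other arguments shows that their covariance
is $\sigma_1^2$. It is likewise $\sigma_2^2$ if they share only $Z_l$, and it
is $\sigma^2$ if they share both. Hence
\[
\Cov\big(h(X_k,Z_l),h(X_{k'},Z_{l'})\big)
=\sigma_1^2\,\I\{k=k'\}+\sigma_2^2\,\I\{l=l'\}
+\sigma_0^2\,\I\{k=k',\,l=l'\}.
\]
For a fixed list, $S$ has mean $U(h)$, and $\E[(S-U(h))^2]$ is the average of
this expression over the $M^2$ ordered pairs of entries. Sum over the second
entry, then average over the first entry and over the list, which is
independent of the data. The three indicators become $c_1$, $c_2$ and $c_0$,
and a factor $1/M$ remains. \hfill$\square$

\section{Proof of Theorems~\ref{thm:single} and~\ref{thm:main}}
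\label{app:theorems}

For either estimator, given the partitions, the tag selects a uniform step, a
uniform worker and a uniform local pair $(k,l)$. Let $R$ be the number of steps
at which $X_k$ and $Z_l$ are on the same worker. They are together at the
tagged step. The partition at any other step is independent of $(k,l)$ and puts
them together with probability $1/N$. Therefore
\begin{equation}\label{eq:tau}
\tau=\E[R]=1+\frac{T-1}{N}.
\end{equation}

\paragraph{All local pairs.}
Here $M=Tnm/N$. At each step, $X_k$ is used $m/N$ times, $Z_l$ is used $n/N$
times, and the pair is used once if its points are together. So $c_1=Tm/N$,
$c_2=Tn/N$ and $c_0=\tau$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:complete}
\Var(\widehat U_{\bn,N,T}(h))
=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}
+\frac{N\tau}{T}\,\frac{\sigma_0^2}{nm}.
\end{equation}
The case $N=T=1$ is \eqref{eq:classical}. Since $N\tau/T=1+(N-1)/T$, the first
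identity of Theorem~\ref{thm:main} follows.

\paragraph{Sampled pairs.}
Here $M=NTB$. Given the partitions, the tag and its pair $(k,l)$, the other
draws are still uniform on their local sets. Besides the tagged draw, there are
$TB-1$ draws made by a worker holding $X_k$, and each uses $X_k$ with
probability $N/n$. The same holds for $Z_l$ with $N/m$. There are $RB-1$ other
draws made by a worker holding both points, and each uses both with probability
$N^2/(nm)$. Thus
\begin{equation}\label{eq:counts}
\begin{gathered}
c_1=1+(TB-1)\frac Nn,\qquad c_2=1+(TB-1)\frac Nm,\\
c_0=1+(\tau B-1)\frac{N^2}{nm}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:count}, the variance of $\widetilde U_{\bn,N,B,T}(h)$ equals
\[
\frac{\sigma^2}{NTB}
+\Big(\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}
+\frac{N\tau}{T}\,\frac{\sigma_0^2}{nm}\Big)
-\frac1{TB}\Big(\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}
+N\frac{\sigma_0^2}{nm}\Big).
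\]
The two brackets are \eqref{eq:complete} for $T$ steps and for one step. This
is the second identity of Theorem~\ref{thm:main}. Taking $T=1$ gives
Theorem~\ref{thm:single}. \hfill$\square$

\section{Comparison at Equal Numbers of Evaluated Pairs}\label{app:budget}

Suppose that $\widehat U_{\bn,N,T_0}(h)$ and $\widetilde U_{\bn,N,B,T}(h)$ both
use prop-SWOR and evaluate $M$ pairs. With $\rho=N^2/(nm)\le1$, this means that
$T_0=\rho TB$. The counts of the first estimator are $M/n$, $M/m$ and
$1+(T_0-1)/N$. For the second, \eqref{eq:counts} gives
$c_1=M/n+1-N/n\ge M/n$, and similarly $c_2\ge M/m$. By \eqref{eq:tau},
$\tau B-1=B-1+(T-1)B/N\ge(TB-1)/N$, so
\[
c_0\ge1+\frac{T_0-\rho}{N}\ge1+\frac{T_0-1}{N}.
\]
Lemma~\ref{lem:count} now yields
$\Var(\widehat U_{\bn,N,T_0}(h))\le\Var(\widetilde U_{\bn,N,B,T}(h))$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:balanced}}

In Section~\ref{app:theorems}, the uniformity and mutual independence of the
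partitions serve only to evaluate $\tau$ in \eqref{eq:tau}. Formulas
\eqref{eq:complete} and \eqref{eq:counts} therefore hold for any balanced
scheme. Subtracting \eqref{eq:classical} from \eqref{eq:complete} gives the
first claim. The second follows from \eqref{eq:counts} as before, because
$\tau=1$ for any scheme with a single step. \hfill$\square$

\end{document}
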